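# Learning Logic Programs from Few Noisy Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many examples a polynomial-time algorithm needs to *PAC* learn a logic program under random classification noise. For an arbitrary nonrecursive Horn clause of arity $m$ over a forest with $n$ nodes, Horváth, Sloan, and Turán obtained a sample size of order $m^4n^2\ln(mn)$. We reduce this to $O(m\sqrt n+m\ln m)$, with no loss in the other parameters, and show that $\Omega(m\sqrt n)$ examples are necessary. Thus the dependence on $m$ and $n$ is optimal whenever $m\le 2^{\sqrt n}$. For determinate constant-depth programs, the dependence on the length of the bottom clause drops from quadratic to at most linear, and any constant number of recursive calls is allowed. We also answer a question of the same authors by learning Boolean conjunctions from linearly many noisy examples. All hypotheses belong to the class being learned.

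## 1 Introduction

Algorithms in inductive logic programming often choose a clause from a very large supply of literals. When the labels are noisy, the decision about each literal has to rest on statistical evidence, and the amount of data required can be much larger than in the noise-free case.

We work in the *random classification noise* model of Angluin and Laird [1]. The usual tool in this model is Kearns's *statistical query* method [15]. The first noise-tolerance theorems for logic programs are due to Gennaro [11] and Džeroski [10]. Horváth, Sloan, and Turán [13] treated a class of recursive programs, and also unrestricted nonrecursive clauses with forest background knowledge. For the latter class their sample size is at least of order

$$\frac{m^4n^2}{\epsilon^2(1-2\eta_b)^2}\ln\frac{mn}{\delta}\ ,$$

where $m$ is the arity of the target, $n$ is the number of constants, and $\eta_b$ bounds the noise rate. They also asked whether a conjunction of $N$ variables can be learned in polynomial time from a noisy sample of size subquadratic in $N$.

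Later work on linear classifiers applies to a conjunction of $s$ out of $N$ literals. For fixed accuracy and noise rate, the algorithms for halfspaces with a margin [5, 7, 9] use about $sN$ examples, and the multiplicative algorithm of Klivans and Meka [16] uses about $s^2\ln N$. Both bounds are quadratic when $s=N$, and the hypotheses are not conjunctions, so they do not translate into clauses. Sabato et al. [19] obtain a bound of order $s\ln N$ for the excess *hinge loss*. This does not bound the classification error when labels are noisy. We know of no earlier improvement on [13] for these classes that outputs a logic program.

In this paper we show that for forest background knowledge

$$O\left(\frac{m\sqrt n+m\ln m}{\epsilon^2(1-2\eta_b)^2}\ln\frac2\delta\right)$$

examples suffice, and that the term $m\sqrt n$ cannot be improved even with unlimited computation. The quadratic dependence on $1/\epsilon$ is the same as in [13].

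Sections 3 and 4 develop the method. The algorithms of [13] divide the permitted error among the literals in advance, and so they need very accurate estimates. We bound only the total error. Section 3 reduces learning to the task of removing a constant fraction of the false positives of a hypothesis. Section 4 gives two procedures for this task. One pays a logarithmic price for each literal of the target. The other pays a constant price for each *chain* of literals ordered by implication, however long the chain is. Either one answers the question about conjunctions.

Section 5 applies the first procedure to nonrecursive determinate clauses. In Sect. 6 we prove the main result. We show that, apart from $2m$ literals, a clause over a forest is governed by $O(m\sqrt n)$ chains, and then use the two procedures together. The lower bound is proved in the same section.

In Sect. 7 we turn to recursive programs. Besides reducing the sample size, we remove the restriction to linear recursion made in [13]. Section 8 considers noise rates that vary with the instance and lists open problems. Appendix A deals with the fact that the noise rate is unknown.

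## 2 Preliminaries

The target predicate $P$ has arity $m$. Terms are variables or constants. The *background knowledge* $\mathcal B$ is a set of ground atoms of other predicates, whose arities are bounded by a constant. A program represents the *concept* consisting of the ground $P$-atoms that follow from the program and $\mathcal B$. We identify $P(\mathbf x)$ with the tuple $\mathbf x$, and a predicate with the set on which it is true.

### 2.1 Determinate Clauses

We use Cohen's framework [6], as presented in [13]. A *mode constraint* $M$ declares each argument of each background predicate to be an input or an output. It is *determinate* if, in the facts of each predicate, the inputs determine the outputs. Equality is available, with two inputs. An ordered clause *satisfies* $M$ if the inputs of each body atom are variables that occur earlier and its outputs are new. Head variables have depth 0, and an output of an atom is one level deeper than its deepest input. For determinate $M$ and constant $d$, the class $\mathcal C_{\mathcal B,d,M}$ consists of the concepts of nonrecursive clauses of depth at most $d$ that satisfy $M$.

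An atom *supports* the atoms that use its outputs, and this relation is extended by transitivity. A set of atoms is *supported* if it contains every atom that supports one of its members. We need the following result [6] (see also [13, Sect. 5]). There is a polynomial-time constructible clause

$$\mathrm{BOTTOM}:\quad P(\mathbf x)\leftarrow B_1,\ldots,B_N$$

of depth at most $d$, satisfying $M$, such that every concept in $\mathcal C_{\mathcal B,d,M}$ is represented by a supported subset of its body.

### 2.2 Recursive Programs

For recursive programs, $m$ is constant. An instance is now a ground $P$-atom together with a *description*, which is a set of further background facts. The mode constraint must remain determinate when a description is added to $\mathcal B$. Running times may depend polynomially on the sizes of $\mathcal B$, of $M$, and of the instances.

A *simple base case* is a clause $P(\mathbf x)\leftarrow\mathrm{BASE}(\mathbf x)$ with a constant number of background atoms, whose arguments are head variables or members of a given polynomial-size set of constants.

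### 2.3 *PAC* Learning with Noise

An example is a pair $(x,y)$. The instance $x$ is drawn from an arbitrary unknown distribution. The label $y$ is the value $C(x)\in\{0,1\}$ of the target concept, reversed independently with probability $\eta$. The words *positive* and *negative* always refer to $C(x)$. The learner knows a bound $\eta_b$ with $\eta\le\eta_b<1/2$. We put

$$\beta=1-2\eta\ ,\qquad \beta_b=1-2\eta_b\ .$$

For a set $A$ of instances, $\Pr(A)$ is its probability. Expectations are taken over the examples and the random choices of the learner.

A class is *polynomially PAC learnable with random classification noise* if some algorithm, with probability at least $1-\delta$, outputs a member $H$ of the class with $\Pr(H\triangle C)\le\epsilon$. Its time must be polynomial in $1/\epsilon$, $1/\delta$, $1/\beta_b$, and the size parameters.

A *literal* is any predicate on instances that can be evaluated in polynomial time. It is *valid* if it is true on all of $C$. The *VC dimension* of a class is the largest size of a set all of whose subsets are obtained by intersecting it with concepts of the class.

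## 3 *PAC* Learning by Repeated Trimming

Our algorithms start from a superset of the target and make it smaller in rounds.

A *trimming procedure of cost* $K\ge1$ receives a predicate $Q$ and numbers $0\le\tau\le1$, $0<\gamma\le1/6$, and $0<\sigma\le1$. It draws $O(K/(\gamma^2\sigma))$ examples and returns a conjunction $H$ of literals. Its time is polynomial in $1/\gamma$, $1/\sigma$, the size parameters, and the time needed to evaluate $Q$. The input is *calibrated* if

$$\gamma\le\tau-\eta\le2\gamma\qquad\text{and}\qquad\gamma\le\beta/6\ .\tag{1}$$

Write $\nu=\Pr(Q\setminus C)$. The procedure is *sound* for $C$ if on every calibrated input

$$\mathrm E\Pr((Q\cap H)\setminus C)\le(\nu+\sigma)/6\ ,\tag{2}$$

$$\mathrm E\Pr((Q\cap C)\setminus H)\le9(\gamma/\beta)(\nu+\sigma)\ .\tag{3}$$

Thus most of the remaining negative instances are removed, while few positive ones are lost.

**Theorem 1.** *Suppose we are given $U$ pairs, each consisting of a polynomial-time predicate $Q_0$ and a trimming procedure of cost $K$. Suppose that for some pair $C\subseteq Q_0$ and the procedure is sound for $C$. Then*

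$$O\left(\frac{K\ln(2/\delta)+\ln U}{\epsilon^2(1-2\eta_b)^2}\right)$$

*examples suffice to find, with probability at least $1-\delta$, a hypothesis with error at most $\epsilon$. The hypothesis is the conjunction of one of the predicates $Q_0$ with outputs of the corresponding procedure. The time is polynomial in $U$ and the usual parameters.*

*Proof.* Put $\xi=\epsilon/320$. Assume first that we know the right pair, and a number $b$ with $b\le\beta\le(1+\xi/3)b$.

**Algorithm ROUNDS$(b)$.**

1. Put $J=\lceil\log_3(1/\xi)\rceil$.
2. For $j=0,\ldots,J-1$, call the procedure on $Q_j$, with fresh examples and
$$\sigma_j=3^{-j},\qquad\gamma_j=2^j\xi b/6,\qquad\tau_j=(1-b)/2+\gamma_j\ .$$
Let $Q_{j+1}$ be the intersection of $Q_j$ with the result.
3. Output $Q_J$.

Every call is calibrated. Indeed, $2^j\le1/\xi$ gives $\gamma_j\le b/6\le\beta/6$, and $\tau_j-\eta-\gamma_j=(\beta-b)/2$ lies between 0 and $\gamma_0$.

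By (2) and induction, $\mathrm E\Pr(Q_j\setminus C)\le3^{-j}$. In particular, $\mathrm E\Pr(Q_J\setminus C)\le\xi$. As $C\subseteq Q_0$, inequality (3) gives

$$\mathrm E\Pr(C\setminus Q_J)\le\sum_j\frac{9\gamma_j}{\beta}\cdot2\cdot3^{-j}\le3\xi\sum_j(2/3)^j\le9\xi\ .$$

So with probability at least $1/2$ the error of $Q_J$ is at most $20\xi=\epsilon/16$. Since $\gamma_j^2\sigma_j=(4/3)^j\gamma_0^2$, the sample sizes of the rounds decrease geometrically, and their sum is $O(K/(\epsilon b)^2)$.

It remains to try all pairs and a range of values of $b$, and to select one of the results. This is done within the stated bound in Appendix A. □

## 4 Learning Conjunctions from Few Noisy Examples

### 4.1 Short Conjunctions

Let the literals be $L_1,\ldots,L_N$, let $1\le s\le N$, and put $\kappa=s\ln(eN/s)$. We keep a weight $w_i>0$ for each literal. For an instance $x$, let $z=z(x)$ be the total weight of the literals that are *false* at $x$. If each $L_i$ is put into a conjunction independently with probability $1-e^{-w_i}$, then $x$ satisfies the conjunction with probability $e^{-z}$. Define

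$$\phi(z)=(1-e^{-z})/z\ ,\qquad\phi(0)=1\ ,$$

and note that $e^{-z}\le\phi(z)\le1$.

The following algorithm is a variant of Littlestone's Winnow [17], and we analyze it with the usual entropy potential, as in [19]. Correcting an update for the noise rate goes back to Bylander [4]. The factor $\phi(z)$ is an analogue of the inverse-margin weights of [5, 9], chosen here to match the random conjunction.

**Algorithm WEIGHTS.**

1. Put $c=36$ and $T=\lceil12\kappa/(\gamma^2\sigma)\rceil$. Set every $w_i$ to $cs/N$.
2. Repeat $T$ times: record the weight vector and draw an example $(x,y)$. If $x\in Q$, multiply the weight of every literal false at $x$ by $e^a$, where $a=\gamma\,\phi(z(x))\,(\tau-y)$.
3. Choose a recorded vector uniformly at random. Form $H$ by including each $L_i$ independently with probability $1-e^{-w_i}$.

**Lemma 2.** *Let $S$ be a set of at most $s$ valid literals from the list, and let $C_S$ be their conjunction. On a calibrated input,*

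$$\mathrm E\Pr((Q\cap H)\setminus C_S)\le\frac{\nu+\sigma}{12}\ ,\qquad\mathrm E\Pr((Q\cap C)\setminus H)\le\frac{6\gamma}{\beta}(\nu+\sigma)\ .$$

*Proof.* Call the two expectations $p_-$ and $p_+$. Let

$$\Phi=\sum_{L_i\notin S}w_i+\sum_{L_i\in S}\left(w_i-c-c\ln\frac{w_i}c\right)\ .$$

Every term is nonnegative, and initially $\Phi\le cs+cs\ln(N/s)=c\kappa$. Consider a step with $x\in Q$, and let $v$ be the number of literals of $S$ false at $x$. Since $e^a\le1+a+a^2$ for $|a|\le1$, the change in $\Phi$ is

$$\Delta\Phi=z(e^a-1)-cva\le(z-cv)a+za^2\ .\tag{4}$$

Here $za^2\le\gamma^2z\phi(z)^2\le\gamma^2(1-e^{-z})$. Fix $x$ and the past, and average over the label.

If $x$ is positive, then $v=0$ and $\mathrm E(\tau-y)=\tau-\eta-\beta\le2\gamma-\beta$. Hence

$$\mathrm E\,\Delta\Phi\le\gamma(3\gamma-\beta)(1-e^{-z})\le-\frac{\gamma\beta}2(1-e^{-z})\ .$$

If $x$ is negative, then $\gamma\le\mathrm E(\tau-y)\le2\gamma$. Hence

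$$\mathrm E\,\Delta\Phi\le3\gamma^2-c\gamma^2v\,\phi(z)\le3\gamma^2-c\gamma^2v\,e^{-z}\ .$$

Every instance outside $C_S$ is negative and has $v\ge1$. Also, each instance is independent of the vector recorded just before it is drawn. Summing over the steps therefore gives

$$0\le c\kappa+T\left(3\gamma^2\nu-\frac{\gamma\beta}2p_+-c\gamma^2p_-\right)\ .$$

As $c\kappa/T\le3\gamma^2\sigma$, we get $(\gamma\beta/2)p_++36\gamma^2p_-\le3\gamma^2(\nu+\sigma)$. Both claims follow. □

*Note.* Exact real arithmetic is not needed. Since $\partial\Phi/\partial w_i\le1$, rounding each new weight upward by at most $1/(NT)$ adds at most 1 to $\Phi$ over the whole run, and doubling $T$ absorbs this. The probabilities in Step 3 can be approximated with exponentially small error.

### 4.2 Chains of Literals

A *chain* is a sequence of literals in which each literal implies the preceding ones. Suppose we are given $W\ge1$ chains.

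The next algorithm runs one sequential test for each chain, and never reads a label twice. Scanning coordinates from their extreme values is used for rectangles by Sabato, Sarwate, and Srebro [18]. Discarding examples once they have been exposed is used in private learning by Sadigurschi and Stemmer [20].

**Algorithm CHAINS.**

1. Draw $T=\lceil W/(\gamma^2\sigma)\rceil$ examples. Discard those outside $Q$, and mark the others *unread*.
2. For each chain, set a counter $Z$ to 0, and treat its literals $L$ in order as follows.
   - While some unread instance falsifies $L$, take the first such example, mark it *read*, and add $y-\tau$ to $Z$. If now $Z>1/(2\gamma)$, abandon the chain at once.
   - If the loop ends without the chain being abandoned, *accept* $L$.
3. Let $H$ be the conjunction of all accepted literals.

**Lemma 3.** *On a calibrated input, each valid literal in the chains is accepted with probability at least $23/24$, and*

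$$\mathrm E\Pr((Q\cap C)\setminus H)\le\frac{3\gamma}\beta(\nu+\sigma)\ .$$

*Proof.* Condition on all the instances. The choice of the next example depends only on them and on the labels already read. So each label, when it is read, is wrong with probability $\eta$ independently of the past.

Let $L$ be valid. Until $L$ is accepted or its chain is abandoned, every instance read for this chain falsifies $L$, and so it is negative. The increment $y-\tau$ then has mean at most $-\gamma$ and lies in an interval of length 1. Hoeffding's lemma gives

$$\mathrm E\,e^{8\gamma(y-\tau)}\le e^{-8\gamma^2+(8\gamma)^2/8}=1\ .$$

Thus $e^{8\gamma Z}$ is a supermartingale during this period. By the maximal inequality, $Z$ exceeds $1/(2\gamma)$ during the period with probability at most $e^{-4}<1/24$.

For the second claim we use a leave-one-out argument, as in [12]. Run the algorithm on $T+1$ examples, and let $Y$ be the number of positive instances read. Each counter ends at a value of at most $1/(2\gamma)+1\le1/\gamma$. Reading a positive instance gives an increment with conditional mean at least $\beta-2\gamma\ge2\beta/3$. For a negative instance the mean is at least $-2\gamma$, and the expected number of these is at most $\nu(T+1)$. Adding up all increments, we get

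$$\frac{2\beta}3\,\mathrm EY\le\frac W\gamma+2\gamma\nu(T+1)\le2\gamma(\nu+\sigma)(T+1)\ .\tag{5}$$

Let $H^{(t)}$ be the output when example $t$ is left out. If that example is never read in the full run, then the two runs coincide. If in addition $x_t\in Q$, then $x_t$ satisfies every accepted literal. Hence $x_t\in(Q\cap C)\setminus H^{(t)}$ implies that example $t$ is counted in $Y$. For each $t$, this event has probability $\mathrm E\Pr((Q\cap C)\setminus H)$. This quantity is therefore at most $\mathrm EY/(T+1)$, and (5) finishes the proof. □

### 4.3 Sample Size

**Theorem 4.** *Conjunctions of $N$ given literals are polynomially PAC learnable with random classification noise with sample size*

$$O\left(\frac K{\epsilon^2(1-2\eta_b)^2}\ln\frac2\delta\right)\tag{6}$$

*for each of the following values of $K$:*

*(a) $K=s\ln(eN/s)$, given a bound $1\le s\le N$ on the length of the target;*

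*(b) $K=W$, given a partition of the literals into $W$ chains;*

*(c) $K=V\ln(eN/V)$, given a bound $1\le V\le N$ on the VC dimension of the class.*

*Proof.* We apply Theorem 1 with $U=1$ and with $Q_0$ always true. For (a), Lemma 2 with $C_S=C$ shows that WEIGHTS is sound. For (b), every negative instance falsifies a valid literal, so by Lemma 3 it belongs to $H$ with probability at most $1/24$. Thus CHAINS is sound.

For (c), write the target as a conjunction from which no literal can be dropped. For each of its literals there is an instance that falsifies this literal and none of the others. Every subset of these instances is cut out by a subconjunction. So the target has at most $V$ literals, and (a) applies. □

In particular, one may always take $K=N$. This answers the question in [13, Sect. 8.2].

## 5 Nonrecursive Determinate Clauses

The sample size in [13, Theorem 2] is of order $N^2\ln N$, where $N$ is the length of BOTTOM.

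**Theorem 5.** *The class $\mathcal C_{\mathcal B,d,M}$ is polynomially PAC learnable with random classification noise with sample size (6), where $K=N$. Given that the target is represented by a supported set of at most $s$ atoms of* BOTTOM, *where $1\le s\le N$, one may take $K=s\ln(eN/s)$.*

*Proof.* Let $L_i(\mathbf x)$ say that $B_i$ and all atoms supporting it succeed when the head is bound to $\mathbf x$. By determinateness, $\mathbf x$ gives each variable at most one value, so $L_i$ can be evaluated in polynomial time. For the same reason, a supported set of atoms represents the conjunction of the corresponding $L_i$. Conversely, any conjunction of the $L_i$ is represented by the corresponding atoms together with those that support them. Now apply Theorem 4(a). □

## 6 Forest Background Knowledge

Let there be one binary background predicate $R$, and let its facts be the edges of a forest on the $n$ constants, directed from child to parent. The clause is unrestricted, except that it is nonrecursive. In particular, it may contain constants and nondeterminate variables.

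Write $f(a)$ for the parent of a node $a$, and $f^{(l)}$ for the $l$th iterate of $f$. The *height* $h(a)$ is the largest number of edges on a directed path ending at $a$. For $1\le u,v\le m$, for $0\le l,l',k<n$, and for each node $a$, define

$$\begin{aligned}
E_{u,v,l,l'}(\mathbf x)&\iff f^{(l)}(x_u)=f^{(l')}(x_v)\ ,\\
F_{u,l,k}(\mathbf x)&\iff h(f^{(l)}(x_u))\ge k\ ,\\
I_{u,l,a}(\mathbf x)&\iff f^{(l)}(x_u)=a\ .
\end{aligned}$$

Each is false if an ancestor that it mentions does not exist. These predicates, together with the predicate that is always false, are the *basic literals*. Their number is $N=m^2n^2+2mn^2+1$.

A conjunction of basic literals can be written as a Horn clause in polynomial time. Represent $f^{(l)}(x_u)$ by the last term of a path of $l$ atoms that starts at $x_u$ and uses new variables. For a height condition, add a path of $k$ atoms on new variables that ends at this term. For an equation, identify its two sides throughout the clause. If two different constants get identified, or the false literal is present, use $P(\mathbf x)\leftarrow R(y,y)$.

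**Theorem 6.** *Let the background knowledge be a forest on $n$ constants. Then nonrecursive Horn clauses with a target predicate of arity $m$ are polynomially PAC learnable with random classification noise with sample size*

$$O\left(\frac{m\sqrt n+m\ln m}{\epsilon^2(1-2\eta_b)^2}\ln\frac2\delta\right)\ .$$

*Given a bound $V\ge1$ on the VC dimension of the class for the particular forest, the numerator may be replaced by $V\ln(2mn)$.*

*Proof.* Call $k\ge1$ a *gap* if some node of height $k-1$ has a parent of height greater than $k$. Let $\Gamma$ be the set of gaps, which is easily computed from $\mathcal B$. We need two lemmas. The first uses a counting argument familiar from long-path decompositions of trees [3].

**Lemma 7.** $|\Gamma|<\sqrt{2n}$.

*Proof of lemma.* For each gap $k$, choose a node $b_k$ that witnesses it, and a longest path ending at $b_k$. The nodes of this path have heights $0,1,\ldots,k-1$. Suppose that the paths for $k<k'$ meet. Since parents are unique, the longer path then contains both $b_k$ and $f(b_k)$. This gives $h(f(b_k))=k$, a contradiction. So the paths are disjoint, and $n\ge\sum_{k\in\Gamma}k\ge|\Gamma|(|\Gamma|+1)/2$. □

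The description of clauses over forests by literals of these kinds is due to Horváth and Turán [14]. We need a version with few literals, and so we give a full proof.

**Lemma 8.** *Every concept $C$ of the class is the conjunction of a set $S$ of at most $2m$ basic literals and at most $m|\Gamma|$ literals $F_{u,l,k}$ with $k\in\Gamma$.*

*Proof of lemma.* The empty concept is a basic literal, so assume $C\ne\emptyset$. Let the clause have head $P(t_1,\ldots,t_m)$. Let $G$ be the directed graph whose vertices are the terms of the clause and whose edges are its body atoms. Then $\mathbf x\in C$ if and only if there is a homomorphism from $G$ to the forest that fixes the constants and maps each $t_u$ to $x_u$.

Two out-neighbors of the same vertex have the same image under every homomorphism, so we may identify them. We do this as long as possible. Since $C\ne\emptyset$, we never identify different constants, and the resulting graph has no directed cycle. Thus we may assume that $G$ is a forest, all of whose directed paths have fewer than $n$ edges. Let $g$ and $h_G$ be its parent and height functions. Let $D_u$ be the distance from $t_u$ to its root, and put

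$$k_{u,l}=h_G(g^{(l)}(t_u))\qquad(0\le l\le D_u)\ .$$

These numbers increase strictly with $l$.

Let $Y_0$ consist of the constants of $G$ and their ancestors. Obtain $Y_u$ from $Y_{u-1}$ by adding $t_u$ and its ancestors. All homomorphisms that fix the constants have the same restriction $\psi$ to $Y_0$.

For each $u$ we define at most one *link*. Suppose that the path from $t_u$ to its root meets $Y_{u-1}$, and that it first does so at $p=g^{(l)}(t_u)$. If $p\in Y_0$, the link is $I_{u,l,\psi(p)}$. Otherwise $p=g^{(l')}(t_v)$ for some $v<u$ and some $l'$, and the link is $E_{u,v,l,l'}$. We claim that

$$C=(\text{all links})\wedge\bigwedge_{u=1}^m\ \bigwedge_{l=0}^{D_u}F_{u,l,k_{u,l}}\ .\tag{7}$$

Homomorphisms preserve parents and do not decrease heights, so the literals on the right are valid.

Conversely, let $\mathbf x$ satisfy them. Extend $\psi$ to $Y_1,\ldots,Y_m$ in turn by setting $\psi(g^{(l)}(t_u))=f^{(l)}(x_u)$. The $F$-literals ensure that these nodes exist. The link ensures agreement with the earlier definition at $p$, and hence at all ancestors of $p$. Moreover, $h(\psi(t))\ge h_G(t)$ for all $t\in Y_m$. On $Y_0$ this holds because $\psi$ is the restriction of a homomorphism, and elsewhere it holds by the $F$-literals.

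Now consider a vertex outside $Y_m$ whose nearest ancestor in $Y_m$ is $t$, at distance $i$. Map it to the node $i$ steps below $\psi(t)$ on a fixed longest path ending at $\psi(t)$. Components disjoint from $Y_m$ can be mapped as in any homomorphism witnessing $C\neq\emptyset$. The result is a homomorphism, and (7) follows.

It remains to discard most of the $F$-literals. Let $S$ consist of the links and the $m$ literals $F_{u,D_u,k_{u,D_u}}$. In addition, for each $u$ and each $k\in\Gamma$, *select* $F_{u,l,k}$ for the least $l\le D_u$ with $k_{u,l}\ge k$, if there is one. The selected literals are valid.

Let $\mathbf x\notin C$ satisfy $S$. By (7), some $F_{u,l,k_{u,l}}$ is false at $\mathbf x$. For this $u$, take the largest such $l$. Then $l<D_u$, and $b=f^{(l)}(x_u)$ exists and has a parent. With $k=h(b)+1$ we have

$$k\le k_{u,l}<k_{u,l+1}\le h(f(b))\ .$$

So $k$ is a gap, and a literal $F_{u,l_0,k}$ with $l_0\le l$ was selected. It is false at $\mathbf x$, because $h(f^{(l_0)}(x_u))\le h(b)<k$. □

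For fixed $u$ and $k$, the literals $F_{u,l,k}$ do not form a chain. Increasing $l$ makes the height condition easier to meet, but it also requires more ancestors. We separate the two requirements by putting

$$F'_{u,l,k}=\neg F_{u,l,0}\vee F_{u,l,k}\ ,\qquad\text{so that}\qquad F_{u,l,k}=F_{u,l,0}\wedge F'_{u,l,k}\ .$$

For each $u$, the literals $F_{u,l,0}$ form a chain in order of increasing $l$. For each $u$ and each $k\in\Gamma$, the literals $F'_{u,l,k}$ form a chain in order of decreasing $l$. This gives $W=m(|\Gamma|+1)$ chains. The $F'$-literals need not be expressible by clauses, but they will not occur in the output.

**Algorithm TRIMFOREST.**

1. Run WEIGHTS on the basic literals with $s=2m$, obtaining $H_1$.
2. Run CHAINS on the $W$ chains above.
3. Let $H_2$ be the conjunction of the literals $F_{u,l,k}$ with $k\in\Gamma$ for which both $F_{u,l,0}$ and $F'_{u,l,k}$ were accepted.
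4. Return $H=H_1\cap H_2$.

We check that this procedure is sound. The set $H_2$ contains the conjunction of all literals accepted in Step 2. So the bounds on lost positive instances in Lemmas 2 and 3 add up to (3).

For (2), take $S$ from Lemma 8. By Lemma 2, the instances of $Q$ outside $C_S$ contribute at most $(\nu+\sigma)/12$. An instance in $(Q\cap C_S)\setminus C$ falsifies a valid literal $F_{u,l,k}$ with $k\in\Gamma$. Both factors of this literal are valid, so by Lemma 3 it is missing from $H_2$ with probability at most $1/12$. These instances therefore contribute at most $\nu/12$, and (2) holds.

By Lemma 7, the cost of the procedure is

$$m(|\Gamma|+1)+2m\ln\frac{eN}{2m}=O(m|\Gamma|+m\ln(2mn))=O(m\sqrt n+m\ln m)\ .$$

Apply Theorem 1 with $U=1$ and with $Q_0$ always true. Its output is a conjunction of basic literals, which we convert into a clause. Finally, the class is exactly the class of conjunctions of basic literals, so the last assertion of the theorem follows from Theorem 4(c). □

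The square root in Theorem 6 cannot be avoided.

**Theorem 9.** *For all $m\ge1$ and $n\ge16$, there is a forest on $n$ nodes for which the class has VC dimension at least $m(\lfloor\sqrt n\rfloor-2)$. For this forest, and for $\epsilon$ and $\delta$ below absolute constants, every learner needs*

$$\Omega\left(\frac{m\sqrt n}{\epsilon(1-2\eta)^2}\right)$$

*examples, regardless of its running time and of the form of its hypotheses.*

*Proof.* Put $q=\lfloor\sqrt n\rfloor-2$. For $0\le i\le q$, take a directed path with $2i+1$ nodes, and call its middle node $b_i$. These paths use $(q+1)^2$ nodes. Arrange the remaining nodes, of which there are more than $q$, in one further path, the *stem*. Make the first node of the stem the parent of the last node of every other path.

Let $0\le j<q$. If $i\ge j$, then $f^{(j)}(b_i)$ lies on the path of $b_i$ and has height $i+j$. If $i<j$, then it lies on the stem and has height at least $2q+1$. Hence

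$$h(f^{(j)}(b_i))\ge2j+1\iff i\ne j\ .$$

Consider the $mq$ literals $F_{u,j,2j+1}$. The tuple with $b_j$ in position $u$ and $b_q$ elsewhere falsifies $F_{u,j,2j+1}$ and none of the others. So every subset of these $mq$ tuples is cut out by a clause.

The second assertion follows from Simon's lower bound [21] (see also [2]). It states that, for $\epsilon$ and $\delta$ below absolute constants, learning a class of VC dimension $V\ge2$ with noise rate $\eta$ requires $\Omega(V/(\epsilon(1-2\eta)^2))$ examples. □

Thus for $m\le2^{\sqrt n}$ and fixed small $\epsilon$ and $\delta$, the worst-case sample size is $\Theta(m\sqrt n/(1-2\eta_b)^2)$, and it is attained in polynomial time.

## 7 The Recursive Case

For a constant $r\ge1$, consider the programs

$$\begin{aligned}
P(\mathbf x)&\leftarrow\mathcal A,\ P(\mathbf y_1),\ldots,P(\mathbf y_r)\\
P(\mathbf x)&\leftarrow\mathrm{BASE}(\mathbf x)\ .
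\end{aligned}\tag{8}$$

Here $\mathcal A$ is a supported set of atoms of BOTTOM, the tuples $\mathbf y_j$ consist of variables of the head or of $\mathcal A$, and the base case is simple.

Theorem 7 of [13] covers $r=1$. Its queries have tolerance $\epsilon/(4N)$, which leads to a sample size quadratic in $N$. Without noise, Cohen [6] handles every constant $r$. As in both papers, we try all choices of $(\mathrm{BASE},\mathbf y_1,\ldots,\mathbf y_r)$, and follow the recursive calls that each choice forces. Call such a choice a *skeleton*. Since $m$, $r$, and the length of the base case are constant, the number $U$ of skeletons is polynomial.

**Theorem 10.** *For every constant $r$, the programs (8) are polynomially PAC learnable with random classification noise. Given a bound $1\le s\le N$ on the number of atoms in $\mathcal A$, the sample size is*

$$O\left(\frac{s\ln(eN/s)\ln(2/\delta)+\ln U}{\epsilon^2(1-2\eta_b)^2}\right)\ .$$

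*Proof.* Let $L_i$ be as in Sect. 5, evaluated using $\mathcal B$ and the description of the instance. Fix a skeleton. Call $B_i$ a *binding atom* if one of its outputs occurs in some $\mathbf y_j$.

For an instance, form a graph on the $m$-tuples of constants that occur in the instance or in $\mathcal B$. A tuple satisfying BASE has no successors. Any other tuple $\mathbf a$ is *stuck*, and has no successors, if $L_i(\mathbf a)$ is false for some binding atom $B_i$. Otherwise $\mathbf a$ determines values of $\mathbf y_1,\ldots,\mathbf y_r$, and these are its successors. A tuple is *reachable* if there is a path, possibly empty, to it from the tuple of the instance.

Let $Q_0$ say that no stuck tuple and no directed cycle is reachable. Let $L_i^*$ say that $L_i$ holds at every reachable tuple that does not satisfy BASE. The graph has polynomial size, so these predicates can be evaluated in polynomial time.

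**Lemma 11.** *A program (8) with this skeleton represents $Q_0\wedge\bigwedge_{B_i\in\mathcal A}L_i^*$.*

*Proof of lemma.* Suppose that $P(\mathbf a)$ is derivable and $\mathrm{BASE}(\mathbf a)$ is false. A derivation of least depth ends with the recursive clause, whose variables are determined by $\mathbf a$. So $L_i(\mathbf a)$ holds for every $B_i\in\mathcal A$. As $\mathcal A$ contains the binding atoms, $\mathbf a$ is not stuck, and its successors have derivations of smaller depth. It follows that a positive instance satisfies $Q_0$ and all these $L_i^*$.

Conversely, suppose the conjunction holds. Then the reachable graph is acyclic. Each of its tuples either satisfies BASE, or satisfies $\mathcal A$ and has all its recursive calls as successors. By induction from the sinks, every reachable tuple is derivable. □

For each skeleton, pair $Q_0$ with Algorithm WEIGHTS on $L_1^*,\ldots,L_N^*$. By Lemmas 2 and 11, the pair for the skeleton of the target meets the conditions of Theorem 1. This gives the sample size.

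The output is the conjunction of some $Q_0$ with some of its literals $L_i^*$. Take the corresponding atoms, add the binding atoms, and then add all supporting atoms. The literals of the added atoms are already implied by the conjunction. By Lemma 11, the resulting program represents the output exactly. □

## 8 Remarks

### 8.1 Noise That Depends on the Instance

Another problem raised in [13] is to let the label of $x$ be reversed with an unknown probability $\eta(x)\le\eta_b$. This is now usually called *Massart noise*. Following [8], we ask for a hypothesis whose disagreement with the noisy labels is not much more than $\eta_b$. A small change to WEIGHTS achieves this with a conjunction.

**Proposition 12.** *Let the target be a conjunction of at most $s$ of $N$ literals, let $\kappa=s\ln(eN/s)$, and let $0<\gamma\le1/2$. From $\lceil\kappa\ln(e/\gamma)/\gamma^2\rceil$ examples with Massart noise, one can find in polynomial time a conjunction whose expected disagreement with the label of a new example is at most $\eta_b+6\gamma$.*

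*Proof.* Run WEIGHTS with $Q$ always true, $c=\ln(e/\gamma)$, $T=\lceil c\kappa/\gamma^2\rceil$, and

$$a=\gamma\phi(z)(\eta_b-y)+\gamma\chi e^{-z}(1-\eta_b-y)\ ,$$

where $\chi=1$ if $z\le c-1$ and $\chi=0$ otherwise. Let $S$ consist of the literals of the target. Since $|a|\le2\gamma\phi(z)\le1$, inequality (4) holds, and $za^2\le4\gamma^2$.

Fix $x$ and put $q=\mathrm E(y\mid x)$. The random conjunction disagrees with the label with a probability $D$ that satisfies

$$D-\eta_b=(1-e^{-z})(q-\eta_b)+e^{-z}(1-\eta_b-q)\ .$$

As $v(\eta_b-q)\ge0$, the first term of $a$ contributes at most $-\gamma(1-e^{-z})(q-\eta_b)$ to the mean of $(z-cv)a$. The second term contributes

$$\gamma\chi(z-cv)e^{-z}(1-\eta_b-q)\le\gamma^2-\gamma e^{-z}(1-\eta_b-q)\ .$$

For positive $x$, this inequality holds because $v=0$ and $1-\eta_b-q\le0$. For negative $x$ we have $0\le1-\eta_b-q\le1$, and either $\chi=1$ and $z-cv\le-1$, or $\chi=0$ and $e^{-z}<\gamma$.

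Hence $\mathrm E\,\Delta\Phi\le5\gamma^2-\gamma(D-\eta_b)$. Summing as in Lemma 2 bounds the expected disagreement by $\eta_b+5\gamma+c\kappa/(\gamma T)\le\eta_b+6\gamma$. □

By Lemmas 7 and 8, this applies to clauses over forests with $\kappa=O(m\sqrt n\ln(2mn))$.

### 8.2 Further Research

Theorems 6 and 9 differ by a factor of $1/\epsilon$, and we have not closed this gap. For halfspaces with a margin, there is evidence that efficient algorithms need a quadratic dependence on $1/\epsilon$ [7].

We also do not know whether the term $m\ln m$ in Theorem 6 can be removed. It matters only when the arity is exponential in $\sqrt n$. More generally, one may ask whether Theorem 4(c) holds with $K=V$.

## A Learning with an unknown noise rate

We complete the proof of Theorem 1. Trying several noise rates and testing the results is standard [1, 15]. A small penalty in the test avoids an additional factor depending on $\beta_b$.

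### A.1 Generating the hypotheses

Consider the values $b_i=\beta_b(1+\xi/3)^i$, for $i\ge0$, that are at most 1. There are polynomially many of them. Draw $\ell=\lceil\log_2(2/\delta)\rceil$ independent samples, each large enough for ROUNDS with any $b\ge\beta_b$. On each sample, run ROUNDS$(b_i)$ for every $i$ and for each of the $U$ pairs. Call $i$ the *index* of the resulting hypothesis. This uses $O(K\ell/(\epsilon\beta_b)^2)$ examples.

Let $i^*$ be the largest index with $b_{i^*}\le\beta$. Then $\beta<(1+\xi/3)b_{i^*}$. By Sect. 3, with probability at least $1-\delta/2$ some hypothesis $H^*$ of index $i^*$ has error at most $\epsilon/16$. We assume that this happens. Bernoulli's inequality gives $1+i^*\xi/3\le\beta/\beta_b$, so

$$i^*\le\frac{960\,\beta}{\epsilon\,\beta_b}\ .$$

### A.2 Selecting a hypothesis

Draw a new sample of size

$$T'=\left\lceil\frac8{\epsilon\beta_b^2}\left(\frac{960}\epsilon+\ln\frac{4U\ell+2}\delta\right)\right\rceil\ .$$

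The *score* of a hypothesis is its index plus $\beta_b$ times its number of disagreements with this sample. Output a hypothesis of least score.

Put $A=T'\epsilon\beta\beta_b$. Then $i^*\le A/8$ and $(2U\ell+1)e^{-A/8}\le\delta/2$. Let $Z_H$ be the number of disagreements of $H$ minus that of $C$. If $H$ has error $p$, then each example adds 1 to $Z_H$ with probability $p(1-\eta)$, and subtracts 1 with probability $p\eta$. Therefore

$$\mathrm E\,e^{\pm\beta_bZ_H}=\bigl(1+p(\cosh\beta_b-1\pm\beta\sinh\beta_b)\bigr)^{T'}\ .$$

For $0\le t\le1$ we have $\cosh t-1\le(t/2)\sinh t$ and $t\le\sinh t\le1.2\,t$. Since $\beta_b\le\beta$, it follows that

$$\mathrm E\,e^{\beta_bZ_H}\le e^{2Ap/\epsilon}\ ,\qquad\mathrm E\,e^{-\beta_bZ_H}\le e^{-Ap/(2\epsilon)}\ .$$

By Markov's inequality, the event $\beta_bZ_{H^*}\ge A/4$ has probability at most $e^{-A/8}$. For a hypothesis $H$ of index $i$ and error greater than $\epsilon$, the event $\beta_bZ_H+i\le3A/8$ has probability at most $e^{-A/8-i}$. There are $U\ell$ hypotheses of each index, and $\sum_{i\ge0}e^{-i}<2$. So with probability at least $1-\delta/2$, none of these events occurs.

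In that case $\beta_bZ_{H^*}+i^*<3A/8$, and $H^*$ has a smaller score than every hypothesis with error greater than $\epsilon$. The total failure probability is at most $\delta$, and the two stages together use

$$O\left(\frac{K\ln(2/\delta)+\ln U}{\epsilon^2\beta_b^2}\right)$$

examples. □
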